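# Exact Carnot bounds – Energy conversion in controllable port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when, and with which constant, a two-port port-Hamiltonian system obeys a Carnot-type efficiency bound. Such a bound is known for block-diagonal systems with a scalar storage coordinate. We drop both structural restrictions. Under a uniform reachability condition, and for every required power below the maximal one, the optimal cyclic thermal efficiency *equals* an infimum of Carnot efficiencies, each corrected by the defect in a Clausius inequality. The finite-horizon optima converge to this value at rate $O(1/T)$. For smooth lossless systems with recurrent drift that satisfy the Lie rank condition on an open operating region, we prove a converse: the efficiency is bounded away from one if and only if there is a continuous entropy with bounded temperature ratio, and the best ratio gives the supremal efficiency. For block-diagonal systems, we sharpen the known bound and identify the best constant for a given smooth Hamiltonian on a product domain.

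## 1. Introduction

Carnot's theorem limits the efficiency of a heat engine in terms of two temperatures, whatever the working substance. Electrical machines seem to obey no comparable limit. Both kinds of device can be modeled as port-Hamiltonian (pH) systems with two ports, so one may ask which property of the model is responsible for the difference (van der Schaft, 2020b).

On the structural side, van der Schaft and Jeltsema (2020, 2021) showed that a block-diagonal interconnection structure obstructs energy conversion, and they extended the Carnot cycle to such systems. Pan, Worthmann, Schaller, and Faulwasser (2026) formulated efficiency maximization at a prescribed mean power as an optimal control problem. They proved that the long-horizon optimum equals the cyclic one if an optimal period exists, the optimal orbit is reachable, and optimal trajectories can be closed without violating the power constraint. Their Theorem 3 establishes a Carnot bound for block-diagonal systems whose Hamiltonian depends on the injection-side state through one scalar coordinate. They note that its proof does not extend directly to several storage coordinates.

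In thermodynamics, deriving an entropy from a prohibition on processes is classical. The argument of Carathéodory (1909), which can be started from Kelvin's principle (Zemansky, 1966), gives a local integrating factor for the heat form. A global one need not exist (Boyling, 1968). Feinberg and Lavine (1983) obtain temperature scales by convex separation. On the control side, long-run averages are characterized by linear programming duality (Finlay et al., 2008; Borkar and Gaitsgory, 2019), and inequalities along cycles by storage functions (Willems, 1972; van der Schaft, 2020a). Power–efficiency relations are also known for particular engine models (Esposito et al., 2010; Zhai, 2026).

These results leave open whether the structure assumed by Pan et al. is necessary, whether their constant is optimal, and what replaces it for a general pH system. Our contributions are as follows.

i) We prove a Carnot-type bound for arbitrary two-port pH systems that contains the bound of Pan et al. Under uniform reachability, it is exact at every positive power below the maximal one (Theorem 2). Under the same hypotheses, the finite-horizon optima converge at rate $O(1/T)$, without an optimal period or an energy condition on the return path (Theorem 1).

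ii) For smooth lossless systems with recurrent drift and the Lie rank condition, a bound below one holds exactly when a global entropy exists (Theorem 3). If the injection port is scalar, such a bound forces the block-diagonal form with a scalar storage coordinate, locally on an open dense subset of the states where both outputs are nonzero (Theorem 4).

iii) For block-diagonal systems with a smooth Hamiltonian on a product domain, we characterize the best bound that depends only on the Hamiltonian (Theorem 5). Given a scalar storage coordinate with positive temperature, we show that only temperature ratios on a common adiabat matter (Theorem 6).

Section 2 fixes the setting and Section 3 treats long horizons. Section 4 proves the exact bound and Section 5 the converse. Section 6 specializes to block-diagonal systems. Examples and conclusions follow in Sections 7 and 8. The classical tools (T1)–(T5) used in the proofs are stated in the Appendix.

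## 2. Problem statement

Following Pan et al. (2026), consider
$$
\dot x=F(x,u)\doteq f(x)+B_1(x)u_1+B_2(x)u_2,\qquad y_i=B_i^\top(x)H_x(x), \tag{1}
$$
with $x\in\mathbb R^n$, $u_i\in\mathbb R^{m_i}$, $f=(J-R)H_x$, $J=-J^\top$, and $R=R^\top\succeq0$. The maps $J$, $R$, and $B=[B_1\ B_2]$ are continuous, and $H\in C^1$. The state constraint set $\mathbb X$ is compact. The input set $\mathbb U$ is compact and convex, with $0$ in its interior.

A trajectory is *admissible* if $u$ is measurable and $(x(t),u(t))\in\mathbb X\times\mathbb U$. A *cycle* is an admissible trajectory of duration $T>0$ with $x(T)=x(0)$.

Write $q=u_1^\top y_1$ for the injected power, $d=H_x^\top RH_x\ge0$ for the dissipated power, and $p_1=\max_{\mathbb X\times\mathbb U}|q|$. The energy balance reads
$$
\dot H=q+u_2^\top y_2-d. \tag{2}
$$
With $[a]_+=\max\{a,0\}$, put
$$
E_1=\int_0^Tq\,dt,\qquad E_{1,+}=\int_0^T[q]_+\,dt,\qquad E_2=-\int_0^Tu_2^\top y_2\,dt .
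$$
The conversion efficiency is $\eta=E_2/E_1$, and the generalized thermal efficiency is $\eta_+=E_2/E_{1,+}$. Cycles satisfy $E_2\le E_1\le E_{1,+}$.

Fix a required power $p>0$ and $\phi\in\{\eta,\eta_+\}$. The finite-horizon and cyclic optimal values are
$$
\begin{aligned}
\phi^\star(x_0,T)&\doteq\sup\{\phi:\ \text{admissible trajectories on }[0,T],\ x(0)=x_0,\ E_2\ge pT\},\\
\phi_{\rm c}(p)&\doteq\sup\{\phi:\ \text{cycles of any duration }T,\ E_2\ge pT\}.
\end{aligned} \tag{3}
$$
By (2), feasible trajectories have $E_1\ge pT-O(1)$, so the denominators are positive for large $T$. Let $p_{\max}$ be the supremum of $E_2/T$ over all cycles.

For $\rho\in(0,1]$ we use the concave function
$$
\ell_\rho(q)\doteq\min_{\rho\le\beta\le1}\beta q=q-(1-\rho)[q]_+ .
$$
By (2), every trajectory satisfies
$$
E_2-(1-\rho)E_{1,+}=\int_0^T\big(\ell_\rho(q)-d\big)\,dt+H(x(0))-H(x(T)). \tag{4}
$$

System (1) is *block-diagonal* if $x=(x_1,x_2)$ and
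$$
\dot x_i=(J_i(x)-R_i(x))H_{x_i}+G_i(x)u_i,\qquad y_i=G_i^\top H_{x_i},\qquad i=1,2. \tag{5}
$$
In this case
$$
H_{x_1}^\top\dot x_1=q-d_1,\qquad 0\le d_1\doteq H_{x_1}^\top R_1H_{x_1}\le d. \tag{6}
$$
It has a *scalar storage coordinate* if
$$
H(x)=\widetilde H(c(x_1),x_2),\qquad H_c\doteq\partial_c\widetilde H>0\ \text{ on }\mathbb X, \tag{7}
$$
with $c,\widetilde H\in C^1$. Under (5) and (7), Pan et al. prove that $\eta_+\le1-\min_{\mathbb X}H_c/\max_{\mathbb X}H_c$ on cycles. They also allow $\min H_c=0$, where the bound is trivial.

## 3. Asymptotic optimal efficiency

We first compare long trajectories with cycles.

**Assumption 1 (Uniform reachability).** There are a set $\mathbb X_0\subset\mathbb X$ and a time $\tau>0$ such that

a) any state of $\mathbb X_0$ can be steered admissibly to any other state of $\mathbb X_0$ in time at most $\tau$;

b) every admissible trajectory of duration $\tau$ meets $\mathbb X_0$.

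For $\mathbb X_0=\mathbb X$, this is controllability in bounded time. A smaller $\mathbb X_0$ allows for states from which a constraint violation is unavoidable. The assumption concerns all trajectories, so it does not follow from those of Pan et al. Unlike theirs, it involves neither optimal solutions nor energies.

For a trajectory, put $z=(E_2,E_1)$ if $\phi=\eta$, and $z=(E_2,E_{1,+})$ if $\phi=\eta_+$. Let $K_\phi\subset\mathbb R^2$ be the closure of the set of averages $z/T$ of cycles.

**Lemma 1 (Bounded deviation from cyclic averages).** *Let Assumption 1 hold and let a cycle exist. Then $K_\phi$ is compact and convex, and there is a constant $M$ such that:*

*a) every admissible trajectory of duration $T$ satisfies $\operatorname{dist}(z,TK_\phi)\le M$;*

*b) for all $x_0\in\mathbb X_0$, $T>0$, and $k\in K_\phi$, some admissible trajectory of duration $T$ from $x_0$ satisfies $|z-Tk|\le M$.*

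*Proof.* The port powers are bounded, so $K_\phi$ is compact.

Any $N$ admissible trajectories can be spliced as follows. Discard those of duration at most $2\tau$. Shorten the others by at most $\tau$ at each end, so that they start and end in $\mathbb X_0$. Join them to each other and to $x_0$ by at most $N+1$ transitions. The result is a loop at $x_0$, possibly of zero duration. Its duration and its vector $z$ differ from the original totals by at most a fixed constant times $N$.

The case $N=1$ gives a). For convexity, follow two cycles periodically for times $\lambda T$ and $(1-\lambda)T$, splice, and let $T\to\infty$. This also shows that a cycle passes through $x_0$.

For b), take a cycle whose average is within $1/T$ of $k$, and repeat it until its duration $L$ is at least $T$. Apply (T1) to Lebesgue measure on $[0,L]$ and to the two integrands of $z$, made positive by adding a constant and normalized. We obtain at most three intervals of total length $T$ that carry exactly the fraction $T/L$ of $z$. Splice these pieces. Then truncate the loop, or prolong it along a cycle through $x_0$, to duration $T$. Each step changes $z$ by a bounded amount. $\square$

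A similar cutting argument was used by Burago (1992) for periodic metrics.

**Theorem 1 (Convergence to the cyclic optimum).** *Let Assumption 1 hold, $0<p<p_{\max}$, and $\phi\in\{\eta,\eta_+\}$. Then*
$$
\phi_{\rm c}(p)=\max\{a/b:\ (a,b)\in K_\phi,\ a\ge p\}. \tag{8}
$$
*There are $C,T_0>0$ such that, for all $x_0\in\mathbb X_0$ and $T\ge T_0$, the finite-horizon problem is feasible and*
$$
|\phi^\star(x_0,T)-\phi_{\rm c}(p)|\le C/T .
$$

*Proof.* Denote the right-hand side of (8) by $v(p)$, and fix $\hat k\in K_\phi$ with first coordinate $p_{\max}$. Let $\varepsilon>0$ be small and $\lambda=2\varepsilon/(p_{\max}-p+\varepsilon)$. If $k\in K_\phi$ has first coordinate at least $p-\varepsilon$, then $(1-\lambda)k+\lambda\hat k\in K_\phi$ has first coordinate at least $p+\varepsilon$. Since $b\ge a$ on $K_\phi$, the ratio $a/b$ is Lipschitz near $K_\phi\cap\{a\ge p/2\}$. Hence
$$
0\le v(p-\varepsilon)-v(p+\varepsilon)=O(\varepsilon).
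$$
The definition of $K_\phi$ gives $v(p+\varepsilon)\le\phi_{\rm c}(p)\le v(p)$, and (8) follows.

Now take $\varepsilon=M/T$. Lemma 1a) gives $\phi^\star\le v(p-\varepsilon)+O(\varepsilon)$. Lemma 1b), applied to a maximizer for $v(p+\varepsilon)$, gives feasibility and $\phi^\star\ge v(p+\varepsilon)-O(\varepsilon)$. $\square$

Section 7.3 shows that the order $1/T$ is attained for $\phi=\eta$.

## 4. Exact Carnot efficiency bound

A general pH system has no distinguished entropy or temperature. We therefore treat both as decision variables.

A *Clausius pair* consists of $S\in C^1(\mathbb R^n)$ and a continuous function $\Theta:\mathbb X\to[\underline\Theta,\overline\Theta]$, where $\underline\Theta>0$. Its *Carnot efficiency* and its *defect* are
$$
\eta_{\rm carnot}\doteq1-\frac{\underline\Theta}{\overline\Theta},\qquad
\delta\doteq\max_{\mathbb X\times\mathbb U}\Big[\underline\Theta\Big(\frac q\Theta-\nabla S^\top F\Big)-d\Big]_+ . \tag{9}
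$$
The defect is a power. It vanishes exactly when the Clausius inequality $\dot S\ge q/\Theta-d/\underline\Theta$ holds on $\mathbb X\times\mathbb U$.

**Lemma 2 (Construction of Clausius pairs).** *Let Assumption 1 hold and let a cycle exist. For $\rho\in(0,1]$, put*
$$
\gamma(\rho)=\max\{a-(1-\rho)b:\ (a,b)\in K_{\eta_+}\}.
$$
*For every $\varepsilon>0$ there is a Clausius pair with $\underline\Theta=1$, $\overline\Theta=1/\rho$, and $\delta\le[\gamma(\rho)+\varepsilon]_+$.*

*Proof.* We obtain $S$ from occupation-measure duality, cf. Finlay et al. (2008). The function $g=\ell_\rho(q)-d$ is continuous, and concave in $u$. By (T2),
$$
\inf_{S\in C^1}\ \max_{\mathbb X\times\mathbb U}\,(g-\nabla S^\top F)=\max_\mu\int g\,d\mu, \tag{10}
$$
where $\mu$ ranges over the probability measures on $\mathbb X\times\mathbb U$ with $\int\nabla S^\top F\,d\mu=0$ for all $S\in C^1$.

Fix such a $\mu$. Let $\nu$ be its state marginal, and let $\bar u:\mathbb X\to\mathbb U$ be a Borel version of the conditional mean of $u$. Since $F$ is affine in $u$, (T3) applies to $\nu$ and the field $F(x,\bar u(x))$, extended by zero outside $\mathbb X$. For every $T$, it gives a random solution on $[0,T]$ whose law at each time is $\nu$. Almost surely, this solution lies in $\mathbb X$ at all rational times, hence at all times. It is therefore admissible with input $\bar u(x(t))$. Jensen's inequality, (4), and Lemma 1a) give
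$$
\int g\,d\mu\le\int g(x,\bar u(x))\,d\nu=\mathbb E\,\frac1T\int_0^Tg\,dt\le\gamma(\rho)+O(1/T).
$$
Let $T\to\infty$. By (10), some $S$ satisfies $g-\nabla S^\top F<\gamma(\rho)+\varepsilon$ on $\mathbb X\times\mathbb U$.

It remains to find a temperature that depends on the state only. For fixed $x$, the expression $\beta q-d-\nabla S^\top F$ is affine in $\beta\in[\rho,1]$ and affine in $u$. By (T2), some $\beta\in[\rho,1]$ satisfies
$$
\max_{u\in\mathbb U}\big(\beta q-d-\nabla S^\top F\big)<\gamma(\rho)+\varepsilon . \tag{11}
$$
The same $\beta$ works on a neighborhood of $x$, and (11) is a convex condition on $\beta$. A partition of unity therefore gives a continuous $\beta:\mathbb X\to[\rho,1]$ satisfying (11) everywhere. Put $\Theta=1/\beta$. $\square$

**Theorem 2 (Exact Carnot bound).** *Consider any system (1).*

*a) For every Clausius pair with $\delta<p$, both $\eta_{+,\rm c}(p)$ and $\limsup_{T\to\infty}\eta_+^\star(x_0,T)$ are at most $\eta_{\rm carnot}\,p/(p-\delta)$.*

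*b) If Assumption 1 holds and $0<p<p_{\max}$, then for all $x_0\in\mathbb X_0$,*
$$
\lim_{T\to\infty}\eta_+^\star(x_0,T)=\eta_{+,\rm c}(p)=\inf_{(S,\Theta):\ \delta<p}\ \Big(1-\frac{\underline\Theta}{\overline\Theta}\Big)\frac p{p-\delta}. \tag{12}
$$

*Proof.* a) Put $\beta=\underline\Theta/\Theta$, so that $0\le1-\beta\le\eta_{\rm carnot}$. By (2) and (9),
$$
-u_2^\top y_2=(1-\beta)q+(\beta q-d)-\dot H\le\eta_{\rm carnot}[q]_++\delta-\frac d{dt}\big(H-\underline\Theta S\big).
$$
Integrating and using $T\le E_2/p$ gives
$$
(1-\delta/p)E_2\le\eta_{\rm carnot}E_{1,+}-\big(H-\underline\Theta S\big)\Big|_{x(0)}^{x(T)} .
$$
The boundary term vanishes on cycles. In general it is bounded, while $E_{1,+}\ge pT-O(1)$. Dividing by $E_{1,+}$ proves a).

b) The first equality follows from Theorem 1. Write $e=\eta_{+,\rm c}(p)\in(0,1]$. By (8), the convex set
$$
\{(a-eb,\ a-p):\ (a,b)\in K_{\eta_+}\}
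$$
misses the open positive quadrant. Separation gives $\alpha\in[0,1]$ with $\alpha(a-eb)+(1-\alpha)(a-p)\le0$, that is,
$$
a-\alpha e\,b\le(1-\alpha)p\qquad\text{on }K_{\eta_+}.
$$
Since $p<p_{\max}$, we have $\alpha>0$.

For small $\varepsilon>0$, put $\rho=1-\alpha e+\varepsilon\in(0,1]$. Then $\gamma(\rho)\le(1-\alpha)p+\varepsilon p_1$. Lemma 2 provides a pair with $\eta_{\rm carnot}=\alpha e-\varepsilon$ and $p-\delta\ge\alpha p-\varepsilon(1+p_1)>0$. For this pair,
$$
\eta_{\rm carnot}\frac p{p-\delta}\le\frac{(\alpha e-\varepsilon)p}{\alpha p-\varepsilon(1+p_1)} .
$$
The right-hand side tends to $e$ as $\varepsilon\to0$. Together with a), this proves (12). $\square$

**Remark 1 (Relation to the bound of Pan et al.).** Under (5) and (7), take $S=c$ and $\Theta=H_c$. By (6), the bracket in (9) equals $(\underline\Theta/\Theta)d_1-d\le0$, so $\delta=0$. Their cyclic and asymptotic Carnot bounds are thus Theorem 2a) for this one pair. For fixed $\underline\Theta$ and $\overline\Theta$, the search for a pair with small defect is a linear program in $(S,1/\Theta,\delta)$.

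## 5. Converse Carnot theorem for lossless systems

A pair with positive defect gives no information at small power. We now ask when a bound below one holds at all powers. Let $e^{tf}$ denote the flow of the drift.

**Assumption 2 (Lossless recurrent dynamics).** The maps $J$, $B$, and $H$ are smooth, $R=0$, and $\Omega\subset\mathbb X$ is a connected open set such that

a) $\Omega$ is invariant under $e^{tf}$, $t\in\mathbb R$, and every nonempty open $O\subset\Omega$ meets $e^{tf}(O)$ for arbitrarily large $t$;

b) $f$ and the columns of $B$ are bracket generating at every point of $\Omega$.

Condition a) holds if $f=0$. By Poincaré recurrence, it also holds if $J$ is constant and $\Omega$ is a bounded component of $\{H<h\}$, since $f$ is then divergence free and conserves $H$. Neither full actuation nor the form (5) is required.

Let $\eta_0$ be the supremum of $\eta_+$ over cycles in $\Omega$ with $E_2>0$, and put $\eta_0=0$ if there are none.

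### 5.1 Existence of an entropy

Recurrence and the rank condition imply controllability (Lobry, 1974; Bonnard, 1981). We need a version of that argument in which the input is almost always switched off.

**Lemma 3 (Steering with short input pulses).** *Let Assumption 2 hold. Let $k_1,\dots,k_r$ be smooth feedbacks with $\pm k_j(\mathbb X)\subset\mathbb U$, and suppose that $f,Bk_1,\dots,Bk_r$ are bracket generating at $\bar x\in\Omega$. For every $\varepsilon>0$, there is a neighborhood $\mathcal N$ of $\bar x$ with the following property. Any $x\in\mathcal N$ can be steered within $\Omega$ to any $x'\in\mathcal N$ by finitely many arcs with $u=0$ or $u=\pm k_j$, the latter having total duration at most $3\varepsilon$.*

*Proof.* Put $g_j=Bk_j$. By (T4), there is an open neighborhood $\mathcal N$ of $\bar x$ on which the fields are bracket generating, and any two points of which are joined within $\Omega$ by flows of $\pm f,\pm g_j$ of total duration below $\varepsilon$.

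Apply Krener's theorem in (T4) to the family $\{f,f\pm g_j\}$ and to its negative. This gives nonempty open sets $O^+,O^-\subset\mathcal N$ such that this family steers $x$ to every point of $O^+$, and every point of $O^-$ to $x'$, in time below $\varepsilon$.

Join a point of $O^+$ to a point of $O^-$ by flows of $\pm f,\pm g_j$ of total duration below $\varepsilon$. Using (T5), replace each arc of $\pm g_j$ by a fast alternation of $f\pm g_j$ and $-f$. We obtain a composition $\Phi_L\circ\dots\circ\Phi_1$ that maps a nonempty open set $O_0\subset O^+$ into $O^-$ along paths in $\Omega$. Each $\Phi_i$ is a flow of $f$, of $-f$, or of some $f\pm g_j$. The flows of the last kind have total duration below $\varepsilon$.

It remains to remove the backward flows. Put $O_i=\Phi_i(O_{i-1})$ and $P_0=O_0$. If $\Phi_i$ is a forward flow, put $P_i=\Phi_i(P_{i-1})$. If $\Phi_i=e^{-sf}$ with $s>0$, choose $t>s$ such that $e^{tf}(P_{i-1})$ meets $P_{i-1}$, and put
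$$
P_i=e^{(t-s)f}(P_{i-1})\cap e^{-sf}(P_{i-1}).
$$
In both cases, $P_i$ is a nonempty open subset of $O_i$ whose points are reachable from $P_{i-1}$. In the second case they are reached with $u=0$. Since $P_L\subset O^-$, the claim follows. $\square$

We call a continuous function $S:\Omega\to\mathbb R$ an *entropy of ratio* $\rho\in(0,1]$ if every admissible trajectory in $\Omega$ satisfies
$$
\int_0^T\min\{\rho q,q\}\,dt\ \le\ S(x(T))-S(x(0))\ \le\ \int_0^T\max\{\rho q,q\}\,dt . \tag{13}
$$
Equivalently, $S(x(\cdot))$ is Lipschitz and obeys the Clausius *equality* $\dot S=q/\Theta(t)$ with $1\le\Theta(t)\le1/\rho$.

**Theorem 3 (Converse Carnot theorem).** *Let Assumption 2 hold and $\rho\in(0,1]$. Then $\eta_0\le1-\rho$ if and only if an entropy of ratio $\rho$ exists. Thus either there is no entropy and $\eta_0=1$, or*
$$
\eta_0=\min\{1-\rho:\ \text{an entropy of ratio }\rho\text{ exists}\}.
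$$
*Moreover, $\eta_0$ does not depend on $\mathbb U$.*

*Proof.* By (4), $\eta_0\le1-\rho$ is equivalent to
$$
\oint\ell_\rho(q)\,dt\le0\qquad\text{for all cycles in }\Omega . \tag{14}
$$
An entropy of ratio $\rho$ implies (14). Conversely, assume (14).

*Construction.* Apply Lemma 3 with the $k_j$ equal to small multiples of the unit vectors. As $\Omega$ is connected, any state of $\Omega$ can be steered to any other within $\Omega$. Fix $x_*\in\Omega$. As in the required-supply construction (Willems, 1972; van der Schaft, 2020a), define
$$
S(x)=\sup\Big\{\int\ell_\rho(q)\,dt:\ \text{admissible trajectories in }\Omega\text{ from }x_*\text{ to }x\Big\}.
$$
Closing these trajectories by a fixed return path and using (14) shows that $S$ is finite. Concatenation gives the left inequality in (13).

*Continuity.* Along the trajectories of Lemma 3, we have $\int|q|\,dt\le3\varepsilon p_1$. The left inequality in (13), used in both directions, gives $|S(x)-S(x')|\le3\varepsilon p_1$ on $\mathcal N$.

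*Invariance under the drift.* Taking $u=0$ shows that $S$ is nondecreasing along $f$. Suppose that $S(e^{sf}x)>S(x)$ for some $s>0$. By continuity, some neighborhood $O$ of $x$ satisfies $\inf_{e^{sf}(O)}S>\sup_OS$. Then $e^{tf}(O)$ misses $O$ for all $t\ge s$, contradicting Assumption 2a). Hence $S$ is constant along $f$.

*Reversal.* Fix $u\in\mathbb U$. Approximate an integral curve of $Bu$ in $\Omega$ by alternating $f+Bu$ and $-f$, as in (T5). The first kind of arc satisfies the left inequality in (13), and the second leaves $S$ unchanged. In the limit,
$$
S(x(T))-S(x(0))\ge\int_0^T\ell_\rho\big(q(x(t),u)\big)\,dt\qquad\text{whenever }\dot x=B(x)u .
$$
Rescaling time extends this to every constant $u\in\mathbb R^{m_1+m_2}$. Apply it to the reversed curve, whose input is $-u$. Since $-\ell_\rho(-q)=\max\{\rho q,q\}$, both inequalities in (13) hold along integral curves of $Bu$.

Alternating $f$ and $Bu$ now gives (13) for trajectories of (1) with constant input, and hence with piecewise constant input. Approximation in $L^1$ and continuity of $S$ extend it to all bounded measurable inputs. Thus $S$ is an entropy for every choice of $\mathbb U$, which also proves the last claim. $\square$

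### 5.2 Structural consequences

Let $b_j$ be the columns of $B_1$. Let $\mathcal A$ be the Lie algebra generated by $f$, the columns of $B_2$, and the fields $y_{1,i}b_j-y_{1,j}b_i$. After scaling, every generator other than $f$ has the form $Bk$, where the feedbacks $\pm k$ are admissible and give $q=0$. So $\mathcal A$ is also generated by $f$ and the fields $f+Bk$. We call these the *adiabatic fields*. Every entropy is constant along their integral curves.

For small $\kappa>0$, the *heating feedback* $u=(\kappa y_1,0)$ is admissible and gives $q=\kappa|y_1|^2$.

**Theorem 4 (A Carnot bound forces thermodynamic structure).** *Let Assumption 2 hold.*

*a) If $\mathcal A(\bar x)=\mathbb R^n$ and $y_1(\bar x)\ne0$ at a single point $\bar x\in\Omega$, then some cycle in $\Omega$ has $E_2>0$ and $\eta_+=1$.*

*b) If $\eta_0<1$, then near each point of an open dense subset of $\{x\in\Omega:y_1\neq0\}$, there are smooth functions $c$ and $\Theta>0$ with $\Theta\dot c=q$ along all trajectories.*

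*c) If $\eta_0<1$ and $m_1=1$, then near each point of an open dense subset of $\{x\in\Omega:y_1\ne0,\ y_2\ne0\}$, there are coordinates in which the system has the form (5), with $R_1=R_2=0$, scalar $x_1$, and $H_{x_1}>0$. The Hamiltonian and the ports are unchanged, but the interconnection matrix may differ.*

*Proof.* a) Apply Lemma 3 to the feedbacks defining $\mathcal A$. Heat from $\bar x$ for a short time, staying in $\mathcal N$, and return to $\bar x$ with $q=0$. This cycle has $E_2=E_1=E_{1,+}>0$.

b) The rank of $\mathcal A$ is lower semicontinuous, hence locally constant on an open dense set. Near a point of this set with $y_1\ne0$, Frobenius' theorem gives a coordinate box $(\xi,\zeta)$ in which $\mathcal A$ spans the $\xi$-directions. Let $S$ be an entropy from Theorem 3. By (T4), applied to the adiabatic fields on each slice $\zeta=\text{const}$, it depends only on $\zeta$.

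Put $g=B_1y_1$. By (13), $S$ increases strictly along $f+\kappa g$. Hence $g$ cannot be tangent to the slices throughout any open set. On an open dense subset of the box, we can therefore choose locally $c=\pm\zeta_i$ with $\nabla c^\top g>0$.

This function satisfies $\nabla c^\top f=0$ and $\nabla c^\top B_2=0$. Furthermore, $B_1^\top\nabla c$ is orthogonal to all vectors $y_{1,i}e_j-y_{1,j}e_i$, which span $y_1^\perp$. Thus $B_1^\top\nabla c=y_1/\Theta$ with $\Theta=|y_1|^2/\nabla c^\top g>0$, and $\Theta\dot c=q$.

c) Now $B_1$ is a single vector field, transverse to the level sets of $c$. Take $x_1=c$, and let $x_2$ consist of $n-1$ independent local first integrals of $B_1$. In these coordinates,
$$
f=(0,f_2),\qquad B_1=(G_1,0),\qquad B_2=(0,G_2).
$$
Losslessness gives $H_{x_2}^\top f_2=0$, and $y_2\ne0$ gives $H_{x_2}\ne0$. Hence $f_2=J_2H_{x_2}$ with the skew-symmetric matrix
$$
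J_2=\frac{f_2H_{x_2}^\top-H_{x_2}f_2^\top}{|H_{x_2}|^2}.
$$
This is (5) with $J_1=0$. Finally, $G_1=y_1/\Theta$ and $y_1=G_1H_{x_1}$ give $H_{x_1}=\Theta>0$. $\square$

**Remark 2 (Relation to Carathéodory's principle).** For $f=0$ and invertible $B$, parts a) and b) reduce to the classical passage from Kelvin's principle to a local integrating factor. Theorems 3 and 4 allow drift and underactuation. In addition, Theorem 3 shows that a uniform efficiency gap yields a *global* entropy whose temperature ratio matches that gap.

## 6. Sharp conversion limits in block-diagonal form

We return to (5) and allow dissipation again. By (4) and (6), every cycle and every measurable $\beta(t)\in[\rho,1]$ satisfy
$$
E_2-(1-\rho)E_{1,+}\le\oint\beta\,H_{x_1}^\top\dot x_1\,dt . \tag{15}
$$
The bound of Pan et al. does not depend on $J_i$, $R_i$, or $G_i$. The next result identifies the best bound of this kind.

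**Theorem 5 (Best bound for a given Hamiltonian).** *Let $H$ be smooth, and let $\Omega=\Omega_1\times\Omega_2\subset\mathbb X$ with $\Omega_1,\Omega_2$ open and connected. For $\rho\in(0,1]$, the following are equivalent.*

*a) For every system (5) with Hamiltonian $H$, all cycles in $\Omega$ with $E_2>0$ satisfy $\eta_+\le1-\rho$.*

*b) The same holds for the single system $\dot x_1=u_1$, $\dot x_2=u_2$.*

*c) There are a locally Lipschitz $c:\Omega_1\to\mathbb R$ and a measurable $\Theta:\Omega\to[1,1/\rho]$ such that $H_{x_1}(x)=\Theta(x)\nabla c(x_1)$ almost everywhere.*

*Proof.* Clearly a) implies b).

Assume b). This system satisfies Assumption 2, so Theorem 3 gives an entropy $S$ of ratio $\rho$. Applying (13) to line segments shows that $S$ is locally Lipschitz and independent of $x_2$. Write $S=c(x_1)$. By Rademacher's theorem, $c$ is differentiable almost everywhere. At such a point, (13) places $\nabla c^\top v$ between $\rho H_{x_1}^\top v$ and $H_{x_1}^\top v$ for every $v$. Thus $\nabla c$ is orthogonal to $H_{x_1}^\perp$, and $\nabla c=\beta H_{x_1}$ with $\beta\in[\rho,1]$. Take $\beta=1$ where $H_{x_1}=0$. Then $\Theta=1/\beta$ is measurable, and c) holds.

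Assume c), and fix a cycle in $\Omega$. Mollify $c$ and $\beta=1/\Theta$, as functions on $\Omega$, with the same kernel. Since $H_{x_1}$ is continuous,
$$
\nabla c_\varepsilon=\beta_\varepsilon H_{x_1}+o(1),\qquad\rho\le\beta_\varepsilon\le1,
$$
uniformly on the compact orbit. Now use (15) with $\beta_\varepsilon$. Its right-hand side is $\oint\nabla c_\varepsilon^\top\dot x_1\,dt+o(1)=o(1)$, which proves a). $\square$

In particular, suppose that $H_{x_1}(x_1,x_2)$ and $H_{x_1}(x_1,x_2')$ are linearly independent for some $x_1\in\Omega_1$ and $x_2,x_2'\in\Omega_2$. This condition is open, so c) fails for every $\rho$. For such multi-dimensional storage, no bound below one can be derived from the Hamiltonian alone.

When a scalar storage coordinate exists, reparametrizing it changes the temperature. This freedom improves the constant. For $Y\subset\mathbb X$, define
$$
\rho_{\rm ad}(Y)\doteq\inf\Big\{\frac{H_c(x)}{H_c(x')}:\ x,x'\in Y,\ c(x_1)=c(x_1')\Big\}\ \ge\ \frac{\min_{\mathbb X}H_c}{\max_{\mathbb X}H_c}.
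$$

**Theorem 6 (Carnot bound along adiabats).** *Let (5) and (7) hold.*

*a) Every cycle in $Y$ with $E_2>0$ satisfies $\eta_+\le1-\rho_{\rm ad}(Y)$.*

*b) Suppose also that Assumption 2 holds, $c$ is smooth with $\nabla c\ne0$ on $\Omega$, the level sets of $c$ in $\Omega$ are connected, and $\mathcal A$ has rank $n-1$ on $\Omega$. Then $\eta_0=1-\rho_{\rm ad}(\Omega)$.*

*Proof.* a) Let $\theta(s)$ be the minimum of $H_c$ over the points of the orbit with $c=s$. This function is bounded and lower semicontinuous, and $\beta=\theta(c)/H_c\in[\rho_{\rm ad}(Y),1]$. The right-hand side of (15) equals $\oint\theta(c)\dot c\,dt=0$.

b) By a), $\eta_0\le1-\rho_{\rm ad}(\Omega)<1$. Let $S$ be an entropy of ratio $\rho=1-\eta_0$. Since $H_c\dot c=q$, the adiabatic fields are tangent to the level sets of $c$. By the rank hypothesis, they are bracket generating on each level set. Hence (T4) gives $S=\sigma(c)$ for some function $\sigma$.

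Take $x,x'\in\Omega$ on the level $c=s$, first with $y_1\ne0$ at both points. Apply the heating feedback from each of them. Then $c$ increases strictly, and (13) gives
$$
\rho H_c(x')-o(1)\le\frac{\sigma(s+h)-\sigma(s)}h\le H_c(x)+o(1)\qquad(h\downarrow0).
$$
Thus $\rho\le H_c(x)/H_c(x')$.

The open set $\{y_1\ne0\}$ is dense in $\Omega$. Otherwise $c$ would be a first integral of $f$ and $B$ on an open set, contradicting Assumption 2b). Since $c$ is an open map, any two points on a common level can be approximated by two points of $\{y_1\ne0\}$ on a common level. Therefore $\rho\le\rho_{\rm ad}(\Omega)$. $\square$

## 7. Examples

The first two examples are variants of those in Pan et al. (2026). The third illustrates the role of the defect.

### 7.1 A gas-piston system with a short stroke

For a monatomic ideal gas under a piston, $c$ is the physical entropy and $H_c=\Theta$ is the temperature. The product $\Theta V^{2/3}$ is constant on each adiabat. Under the constraints $\underline\Theta\le\Theta\le\overline\Theta$ and $\underline V\le V\le\overline V$, Theorem 6a) gives
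$$
\eta_+\le1-\max\big\{\underline\Theta/\overline\Theta,\ (\underline V/\overline V)^{2/3}\big\}
$$
for all cycles with $E_2>0$, at any speed and with any piston friction. This is the smaller of the Carnot and Otto efficiencies. For $240\le\Theta\le320$ and $\overline V/\underline V=1.2$, it is below $0.115$, whereas the bound of Pan et al. is $0.25$.

### 7.2 Lossless linear systems

Let $\dot x=JQx+B_1u_1+B_2u_2$ with $H=\frac12x^\top Qx$, $Q\succ0$, $B_1\ne0$, and $(JQ,B_2)$ controllable. Assumption 2 holds on every ellipsoid $\{H<h\}\subset\mathbb X$, and $\mathcal A(x)=\mathbb R^n$. By Theorem 4a), efficiency $\eta_+=1$ is attained at some positive power, however small the ellipsoid and the input set are.

This covers the undamped version of the block-diagonal linear example of Pan et al. There, the vectors $(JQ)^kB_2$ for $k=0,\dots,3$ are $e_4$, $e_3$, $-e_1-e_4$, and $e_1+e_2-e_3$.

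### 7.3 A two-dimensional storage coordinate

Let $x_1=(s,r)$, $x_2=w$, $\dot x=u$, and
$$
H=ws+\varepsilon w^2r,\qquad\mathbb X=[0,L]^2\times[1,2],\qquad\mathbb U=[-1,1]^3 .
$$
For $\varepsilon=0$, the Carnot bound is $1/2$. Let $0<\varepsilon\le1$. The direction of $H_{x_1}=(w,\varepsilon w^2)$ then depends on $w$, so there is no scalar storage coordinate.

Take $S=s+\frac32\varepsilon r$ and $\Theta=w\in[1,2]$. Then $q/\Theta-\dot S=\varepsilon(w-\frac32)\dot r$, so $\delta=\varepsilon/2$. Theorem 2a) gives
$$
\eta_{+,\rm c}(p)\le\psi(p)\doteq\begin{cases}1,&p\le\varepsilon,\\ p/(2p-\varepsilon),&p\ge\varepsilon.\end{cases}
$$

For a lower bound, fix $\sigma\in[-\varepsilon,1]$. Move with $(\dot s,\dot r)=(\sigma,1)$ for time $L$ at $w=2$, lower $w$ to $1$, retrace the segment, and raise $w$ again. This cycle has
$$
T=2L+2,\qquad E_{1,+}=(2\sigma+4\varepsilon)L,\qquad E_2=(\sigma+3\varepsilon)L .
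$$
Put $p'=p(1+1/L)$ and suppose that $p'\le1/2$. The choice $\sigma=\max\{2p'-3\varepsilon,-\varepsilon\}$ is feasible and yields
$$
\psi\big(p(1+1/L)\big)\le\eta_{+,\rm c}(p)\le\psi(p).
$$
For $p<1/2$, a single Clausius pair thus gives the power–efficiency curve in the limit $L\to\infty$. An arbitrarily small perturbation destroys the Carnot bound at powers of order $\varepsilon$, and the value $1/2$ re-emerges for $p\gg\varepsilon$.

The example also shows that the rate in Theorem 1 is sharp. Assumption 1 holds with $\mathbb X_0=\mathbb X$, and $\eta_{\rm c}(p)=1$ for $p<p_{\max}$. Suppose that $H(x_0)>0$. Steer to a cycle of mean power above $p$, follow it for all but a bounded time, and end at a state with $H=0$. For large $T$ this is feasible, and $E_2=E_1+H(x_0)$. Hence $\eta^\star(x_0,T)\ge1+H(x_0)/(p_1T)$.

## 8. Conclusion

Under uniform reachability and below the maximal power, the optimal thermal efficiency of a two-port pH system is an infimum of defect-corrected Carnot efficiencies. For smooth lossless systems with recurrent drift and the Lie rank condition, a bound below one at all powers is equivalent to the existence of an entropy. If the injection port is scalar, the block-diagonal structure assumed in earlier work is then locally necessary, in the sense of Theorem 4c).

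Formula (12) includes dissipation, but Theorems 3 and 4 do not, since their proofs use recurrence to reverse the drift. A structural converse for dissipative systems remains open.

## Appendix

The proofs use the following classical results.

**(T1)** (Stromquist and Woodall, 1985.) Given $N$ nonatomic Borel probability measures on a compact interval and $\lambda\in[0,1]$, some union of at most $N$ intervals has measure $\lambda$ for each of them.

**(T2)** (Sion, 1958.) Let $A$ and $A'$ be convex subsets of topological vector spaces, one of them compact. If $h:A\times A'\to\mathbb R$ is separately continuous, convex in its first argument, and concave in its second, then $\inf_A\sup_{A'}h=\sup_{A'}\inf_Ah$.

**(T3)** (Superposition principle; stationary case of Ambrosio et al., 2008, Theorem 8.2.1.) Let $v$ be a bounded Borel vector field and $\nu$ a probability measure on $\mathbb R^n$ with $\int\nabla S^\top v\,d\nu=0$ for all $S\in C_c^\infty$. For every $T>0$, there is a probability measure on the absolutely continuous solutions of $\dot x=v(x)$ on $[0,T]$ under which each $x(t)$ has law $\nu$.

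**(T4)** (Chow–Rashevskii and Krener; see Agrachev and Sachkov, 2004, Chapters 5 and 8.) Let a family of smooth vector fields be bracket generating on a connected manifold, i.e., let its Lie algebra span every tangent space. Then any two points are joined by finitely many forward and backward flows. The points reached in this way from $x$ in total time below $\varepsilon$ form a neighborhood of $x$. Those reached by forward flows alone in time below $\varepsilon$ contain a nonempty open set.

**(T5)** (Product formula.) Let $v$ and $v'$ be smooth vector fields, and fix an integral curve of $v+v'$ on $[0,t]$. Alternating the flows of $v$ and $v'$ from its initial point, $N$ times each with step $t/N$, approximates this curve uniformly as $N\to\infty$, including the intermediate points.
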